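\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\theoremstyle{definition}
\newtheorem*{example*}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\dd}{{\rm d}}
\newcommand{\var}{{\rm var}}
\newcommand{\vol}{{\rm vol}}
\newcommand{\dist}{{\rm dist}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\br}[1]{\langle #1\rangle}

\begin{document}

\title{Which random walk Metropolis averages on a tame target\\ have finite asymptotic variance?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study ergodic random walk Metropolis chains on $\R^d$ whose target density $\pi$ is tame, that is, definable in an o-minimal structure. Any density given by a finite formula in algebraic operations, exponentials, logarithms and inequalities is tame. For a class of proposals that includes the Gaussian and Student ones, we show that the jump chain is variance bounding whenever $\pi$ has an exponential moment. A centred function $f$ then has finite asymptotic variance exactly when $\pi(f^2/\varrho)<\infty$, where $\varrho(x)$ is the probability of accepting a move from $x$. For tame targets with arbitrary tails and light-tailed proposals, we find the critical value of $\kappa$ above which the asymptotic variance is bounded by a multiple of $\pi((1+|x|)^{\kappa}f^2/\varrho)$. It never exceeds $2$. Both results apply to pseudo-marginal chains with tame estimators, without a spectral gap for the marginal chain or a uniform bound on the noise.
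\end{abstract}

\section{Introduction}

Let $X:=(X_n)_{n\geq1}$ be a Metropolis--Hastings chain on $\R^d$ with target density $\pi$, proposal density $q$ and transition kernel $P$. We write $\pi$ also for the target distribution and take $\E:=\{\pi>0\}$ as the state space. We assume throughout that $X$ is ergodic, in the sense of being $\pi$-irreducible. For $f$ in the space $L_0^2(\E,\pi)$ of square-integrable functions with mean zero, the accuracy of ergodic averages is measured by the asymptotic variance
\[
\var(f,P):=\lim_{n\to\infty}\frac1n\var\Big\{\sum_{i=1}^nf(X_i)\Big\}\in[0,\infty],\qquad X_1\sim\pi.
\]
Its finiteness is sufficient for a $\sqrt n$-central limit theorem (CLT) by \citet{kv}. For aperiodic chains, such as those considered below, it is also necessary \citep[Corollary~3.3]{brz}.

Let $\varrho(x)$ be the probability that a proposal made from $x$ is accepted. The accepted states form the jump chain, whose kernel $\tilde P$ is reversible with respect to $\tilde\pi(\dd x):=\pi(\dd x)\varrho(x)/\pi(\varrho)$. Building on \citet{dpdk}, \citet[Theorem~1 and Corollary~1]{dl} showed that $\pi(f^2/\varrho)<\infty$ is necessary for $\var(f,P)<\infty$. They showed that it is also sufficient when $\tilde P$ is variance bounding, which means that $\tilde P$ has a positive right spectral gap \citep{rr}. The jump chain of an independence sampler always has this property, and so they obtained a complete description of the functions with finite asymptotic variance for that algorithm.

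For random walk proposals the picture is less complete. In one dimension, geometric ergodicity essentially amounts to exponential decay of $\pi$ \citep{mt}. In higher dimensions even the density proportional to $\exp(-x^2-x^2y^2-y^2)$ gives a chain that is not geometrically ergodic, and the standard sufficient conditions combine super-exponential decay with a restriction on the contours of $\pi$ \citep{rt,jh}. Drift conditions for heavier tails also require regularity of shape \citep{fm,jr}, and recent quantitative results proceed through a uniform lower bound on $\varrho$ \citep{alpw,power}. Densities with narrowing ridges or funnels, on which $\varrho$ tends to zero, fall outside these results. In the other direction, \citet{bmr} give drift conditions under which a CLT fails.

Here we replace assumptions on the shape of $\pi$ by an assumption on how it can be written down. We require it to be \emph{tame}, i.e.\ definable in an o-minimal structure. This excludes endless oscillation, but allows $\pi$ to be multimodal, discontinuous, unbounded or concentrated near thin curved sets. The proposal density must be bounded below near the diagonal and have a summable envelope. Precise definitions are in Section~\ref{sec:tame}.

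Under these assumptions, Theorem~\ref{thm:exp} states that $\tilde P$ is variance bounding as soon as $\tilde\pi$, or a fortiori $\pi$, has an exponential moment. The criterion $\pi(f^2/\varrho)<\infty$ is then exact, as it is for the independence sampler: long runs of rejections are the only possible cause of infinite asymptotic variance. With heavier tails, slow diffusion is a second cause. For light-tailed proposals, Theorem~\ref{thm:gen} identifies the critical power of $1+|x|$ that must be inserted in the criterion, for every tame target. That power is determined by the tails of $\tilde\pi$ and is at most $2$. Theorem~\ref{thm:pm} transfers these results to pseudo-marginal chains. One consequence is that, for a tame posterior with bounded likelihood and Gaussian prior, Gaussian random walk Metropolis satisfies a CLT for every function of polynomial growth. The same holds when the likelihood is replaced by a bounded, tame, non-negative unbiased estimator. All of our results are qualitative, and the proofs do not provide usable constants.

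The closest precedents we know for a spectral gap of the jump chain are Lemma~3 of \citet{dl} and the analysis by \citet{kls} of the ``speedy walk'', which is the jump chain for the uniform distribution on a convex body. Poincar\'e inequalities on bounded definable domains have been studied by \citet{vv}. Our starting point is that, inside a small cube, a random walk proposal resembles an independent one, so that only the volumes of the level sets of $\pi$ matter. We encode these volumes as extra coordinates and compare $X$ with a walk on the lattice points of a definable subset of $\R^{3d+1}$. If that walk had traps arbitrarily far out, tameness would line them up along a curve, and the walk could escape by following the curve inwards.

The following notation is used throughout. We write $|x|$ for the maximum norm, $\br{x}:=1+|x|$, $\vol$ for Lebesgue measure, and $\wedge,\vee$ for minimum and maximum. The relation $a\lesssim b$ means that $a\leq Cb$, where $C$ may depend on the chain and on fixed parameters, but not on the test function or on running indices. A measure $\nu$ has an exponential moment if $\nu(e^{\theta|x|})<\infty$ for some $\theta>0$. We set
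\[
\gamma(x,y):=\pi(x)q(x,y)\wedge\pi(y)q(y,x),\qquad
\mathcal E_P(g):=\frac12\iint\gamma(x,y)[g(x)-g(y)]^2\,\dd x\,\dd y,
\]
so that $\pi(x)\varrho(x)=\int\gamma(x,y)\dd y$. We use the variational formula of \citet{cps} in the form
\begin{equation}\label{eq:variational}
\var(f,P)+\pi(f^2)=2\sup_g\frac{\pi(f\cdot g)^2}{\mathcal E_P(g)},\qquad f\in L_0^2(\E,\pi),
\end{equation}
where $g$ ranges over bounded functions that are not $\pi$-almost everywhere constant. For $\kappa\geq0$, let $\tilde\pi_\kappa$ be the probability measure proportional to $\br{x}^{-\kappa}\tilde\pi(\dd x)$. Most of the work lies in proving the weighted Poincar\'e inequality
\begin{equation}\tag{${\rm P}_\kappa$}
\var_{\tilde\pi_\kappa}(g)\lesssim\mathcal E_P(g)\qquad\text{for all bounded }g.
\end{equation}
The Dirichlet form of $\tilde P$ is $\mathcal E_P/\pi(\varrho)$, so $({\rm P}_0)$ holds if and only if $\tilde P$ is variance bounding.

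\section{Tame targets and random walk proposals}\label{sec:tame}

An o-minimal structure assigns to each $n$ a Boolean algebra of subsets of $\R^n$, called definable sets. These include the semialgebraic sets and are closed under products and coordinate projections. The definable subsets of $\R$ must be finite unions of points and intervals. A function is definable if its graph is, and a definable family is the collection of fibres of a definable set. We call $\pi$ \emph{tame} if it is definable in some o-minimal structure. By \citet{sp} the structure can be enlarged to contain $\exp$, and we assume this has been done.

There is a single o-minimal structure containing $\exp$, $\log$, real powers, the Gamma function on $(0,\infty)$, and the normal distribution function and its inverse \citep{wilkie,sp,vds}. Any function built from these by finitely many arithmetic operations, compositions, maxima and comparisons is definable in it. This covers the usual posterior densities of generalized linear models, finite mixtures, hierarchical normal models and neural networks with ReLU or $\tanh$ activations. The function $\sin$ on the whole line is not tame.

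We need the following facts. For the first three, see Chapters~1, 3 and~6 of \citet{vdd}.
\begin{enumerate}
\item[(T1)] A set described in terms of definable sets by finitely many logical connectives and quantifiers over $\R$ is definable. Definable sets are Borel. The number of connected components is bounded in any definable family.
\item[(T2)] A definable function on a half-line $(r_0,\infty)$ is eventually $C^1$ and monotone, and its derivative is definable.
\item[(T3)] If a definable function $\nu$ is unbounded above on a definable set $S$, there is a definable curve $\zeta:(r_0,\infty)\to S$ with $\nu(\zeta(r))=r$.
\item[(T4)] In a definable family of bounded sets, the relation of lying in the same connected component of a member is definable. Two points so related are joined, within that member, by a path of length at most a fixed multiple of its diameter.
\item[(T5)] For a definable family of subsets of $(0,1)^N$ and $n\geq1$, each member of positive volume is the union of the images of a bounded number of $C^n$ maps on $(0,1)^N$, whose derivatives of order at most $n$ are bounded by $1$. These maps can be taken from a definable family.
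\end{enumerate}
Fact (T4) follows from triangulation and definable triviality \citep[Chapters~8 and~9]{vdd}, which give definable families of components and of connecting paths. By (T1), each coordinate of such a path takes almost every value a bounded number of times, and this bounds its variation by a multiple of its range. Fact (T5) is the o-minimal Yomdin--Gromov parametrization of \citet[Section~5]{pw}. Facts (T4) and (T5) are needed only for Theorem~\ref{thm:gen}.

If $\zeta$ is a definable curve with $|\zeta(r)|=r$, then (T2) shows that each coordinate of $\zeta'$ has a limit in $[-\infty,\infty]$. By l'H\^opital's rule,
\begin{equation}\label{eq:tangent}
\lim_{r\to\infty}\zeta'(r)=\lim_{r\to\infty}\zeta(r)/r=e\qquad\text{for some }e\text{ with }|e|=1.
\end{equation}

Our assumption on the proposal is the following. The proposal need not be tame.
\begin{enumerate}
\item[(Q)] There are $c,\delta>0$ and an even function $\Theta\geq0$ such that
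\[
c\,\one\{|x-y|\leq\delta\}\leq q(x,y)\leq\Theta(y-x),\qquad x,y\in\E,
\]
and $\sum_{k\in\Z^d}\Theta_k<\infty$, where $\Theta_k:=\sup_{|u-k|\leq1}\Theta(u)$.
\end{enumerate}
We call $q$ \emph{light-tailed} if in addition $\sum_ke^{\theta|k|}\Theta_k<\infty$ for some $\theta>0$. Gaussian increments, uniform increments on a ball, and Langevin proposals with bounded drift are light-tailed, while Student increments satisfy (Q). Under (Q), $\varrho>0$ almost everywhere on $\E$. Ergodicity is automatic when $q$ is positive on $\E^2$.

Our hypotheses and conclusions are unaffected by a dilation of $\R^d$. In the proofs of Theorems~\ref{thm:exp} and~\ref{thm:gen} we therefore take $\delta=7$, so that
\begin{equation}\label{eq:gamma}
c\,\one\{|x-y|\leq7\}\,[\pi(x)\wedge\pi(y)]\leq\gamma(x,y)\leq\Theta(y-x)\,[\pi(x)\wedge\pi(y)].
\end{equation}

\section{Exponential tails}

\subsection{An exact criterion}

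\begin{thm}\label{thm:exp}
Assume that $\pi$ is tame, $q$ satisfies {\rm(Q)} and $X$ is ergodic. If $\tilde\pi$ has an exponential moment, and in particular if $\pi$ has one, then $\tilde P$ is variance bounding and
\[
\var(f,P)<\infty\iff\pi(f^2/\varrho)<\infty,\qquad f\in L_0^2(\E,\pi).
\]
Conversely, if $q$ is light-tailed and $\tilde P$ is variance bounding, then $\tilde\pi$ has an exponential moment.
\end{thm}

The theorem reduces the question to an estimate of a one-step acceptance probability. We carry this out for the density of \citet{rt} mentioned in the introduction.

\begin{example*}
Let $\pi\propto e^{-U}$ with $U(x,y)=x^2+x^2y^2+y^2$, and let the increments be isotropic Gaussian. For $x\geq2$ and $|y|\leq x$, we claim that $\varrho(x,y)$ is within constant factors of $1\wedge(|y|+x^{-1/2})$.

For the lower bound, every proposal with $x-1\leq x'\leq x-\frac12$ and $y'^2\leq y^2+1/(4x)$ is accepted. For the upper bound, let $\Delta:=|x'-x|$. The event $\Delta>x/2$ has probability $o(x^{-1/2})$, and outside it
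\[
U(x',y')-U(x,y)\geq x^2y'^2/4-2x\Delta-2x^2y^2.
\]
The integral of the acceptance probability over $y'$ is then $\lesssim x^{-1}+(\Delta/x)^{1/2}+|y|$, and averaging over $\Delta$ proves the claim.

The rest of the plane is covered by symmetry, apart from a compact set on which $\varrho$ is bounded below. Given $x$, the coordinate $y$ is centred normal with variance $1/(2+2x^2)$, so the conditional mean of $1/\varrho$ is of order $\br{x}^{1/2}$. Hence a centred function $f$ of the first coordinate has finite asymptotic variance if and only if $\pi(\br{x}^{1/2}f^2)<\infty$.
\end{example*}

\begin{rem}
Tameness cannot be dropped. Let $x_j:=4^j$ for $j\geq1$, let $\pi$ be proportional to $e^{-x_j^2}$ on $[x_j,x_j+1]$ and zero elsewhere, and use $N(0,1/16)$ increments. Then $\pi$ has all exponential moments and $\varrho$ is bounded below. Let $f$ be the centred indicator of $[16,\infty)$, and let $g$ be the indicator of $[x_j,\infty)$ with $j\geq2$. We have $\pi(f\cdot g)\gtrsim\pi(g)\gtrsim e^{-x_j^2}$ and $\mathcal E_P(g)\leq\pi(g)e^{-2x_j^2}$. Letting $j\to\infty$ in (\ref{eq:variational}) gives $\var(f,P)=\infty$.
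\end{rem}

In all the lemmas below, $\pi$ is tame, (\ref{eq:gamma}) holds and $X$ is ergodic.

\subsection{An auxiliary lattice walk}

The volumes of the members of a definable family need not form a definable function. We avoid this difficulty by pushing each set against the coordinate hyperplanes, one direction at a time, as in Steiner symmetrization.

Let $A\subset\R^d$ be bounded and definable. If $d=1$, put $A^*:=(0,\vol(A)]$. If $d>1$, let $A[a]$ be the set of points of $\R^{d-1}$ above which the section of $A$ has length at least $a$, and put
\[
A^*:=\{(a',a):a>0,\ a'\in A[a]^*\}.
\]
For $b\in\R^d$ we write $2^{-b}:=(2^{-b_1},\ldots,2^{-b_d})$ and $\Sigma b:=b_1+\cdots+b_d$.

\begin{lem}\label{lem:compress}
The map $A\mapsto A^*$ preserves volume and inclusions. It takes subsets of $x+[0,1)^d$ into $(0,1]^d$, and definable families to definable families. If $a\in A^*$ then $\prod_j(0,a_j]\subseteq A^*$. Moreover,
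\begin{equation}\label{eq:dyadic}
\vol(A)\leq\sum_{n\in\Z^d:\,2^{-n}\in A^*}2^{-\Sigma n}\leq2^d\vol(A).
\end{equation}
\end{lem}

\begin{proof}
By (T1), the one-dimensional sections in a definable family consist of boundedly many points and intervals, so their total length is a definable function. All assertions before (\ref{eq:dyadic}) now follow by induction on $d$, using $\vol(A)=\int_0^\infty\vol(A[a])\dd a$ for the volume.

The rectangles $\prod_j(2^{-n_j-1},2^{-n_j}]$ partition $(0,\infty)^d$ and have volume $2^{-\Sigma n-d}$. If $2^{-n}\in A^*$, then the rectangle indexed by $n$ lies in $A^*$. If that rectangle meets $A^*$, then $\frac122^{-n}\in A^*$. These two observations give (\ref{eq:dyadic}).
\end{proof}

Let $N:=3d+1$ and $A(x,t):=\{y\in x+[0,1)^d:\pi(y)>2^t\}$. Writing points of $\R^N$ as $z=(x,t,b,\bar b)$, we define
\[
\Omega:=\{z:2^{-b}\in A(x,t)^*,\ 2^{-\bar b}\in A(x,t)^*\},\qquad
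H(z):=\Sigma b+\Sigma\bar b-t,\qquad w:=2^{-H}.
\]
The set $\Omega$ is definable, and $H$ is linear with $|H(z)|\leq N|z|$. Let
\[
\Omega^+:=\{z:\dist(z,\Omega)<1\},\qquad\Lambda:=\Omega^+\cap\Z^N.
\]
Every point of $\Omega^+$ is at distance less than $3/2$ from $\Lambda$. We write points of $\Lambda$ as $z=(k,\ell,n,\bar n)$, and $z\sim z'$ when $|z-z'|\leq3$. The auxiliary walk enters only through its Dirichlet form
\[
\mathcal D(G):=\sum_{z,z'\in\Lambda:\,z\sim z'}w(z)(G_z-G_{z'})^2,\qquad G:\Lambda\to\R.
\]

\begin{lem}\label{lem:coercive}
On $\Omega^+$ we have $|z|\leq[|x|\vee H(z)]+C$ for some constant $C$, and $H(z)\to\infty$ as $|z|\to\infty$. If $\tilde\pi(\exp(\theta|x|^\beta))<\infty$ for some $\theta>0$ and $\beta\in(0,1]$, then there is $\theta'>0$ such that $H(z)\geq\theta'|z|^\beta$ for all $z\in\Omega^+$ of sufficiently large norm.
\end{lem}

\begin{proof}
Let $z\in\Omega$. By Lemma~\ref{lem:compress}, $b$ and $\bar b$ have non-negative entries, and
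\[
2^{t-\Sigma b}\leq2^t\vol(A(x,t))\leq1.
\]
Thus $t\leq\Sigma b$, and likewise $t\leq\Sigma\bar b$. It follows that $H(z)\geq\Sigma b\vee\Sigma\bar b\vee|t|$, so $|z|\leq|x|\vee H(z)$. By (\ref{eq:gamma}),
\[
2^{-H(z)}\leq2^t\vol(A(x,t))^2\lesssim\tilde\pi(x+[0,1)^d).
\]
The right-hand side tends to zero as $|x|\to\infty$, and is $\lesssim\exp(-\theta|x|^\beta)$ under the moment assumption. This proves the assertions on $\Omega$. They extend to $\Omega^+$ because $H$ is Lipschitz.
\end{proof}

For $i=(k,\ell)\in\Z^{d+1}$, let
\[
A_i:=A(k,\ell),\qquad v_i:=\vol(A_i),\qquad B_i:=\{y:|y-k|<2,\ \pi(y)>2^{\ell-1}\},
\]
and let $I:=\{i:\vol(B_i)>0\}$. We have $A(x,t)\subseteq B_i$ whenever $|(x,t)-i|<1$. Therefore
\begin{equation}\label{eq:inB}
(i,n,\bar n)\in\Lambda\quad\Longrightarrow\quad\tfrac122^{-n}\in B_i^*\text{ and }\tfrac122^{-\bar n}\in B_i^*,
\end{equation}
and in particular $i\in I$. To a bounded function $g$ on $\E$ we associate the bounded function $G$ on $\Lambda$ given by
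\[
G_{(i,n,\bar n)}:=G_i:=\Big(\frac1{\vol(B_i)}\int_{B_i}g^2\Big)^{1/2}.
\]
We also fix an index $o\in I$.

\begin{lem}\label{lem:compare}
Let $g$ be bounded.
\begin{enumerate}
\item We have $\sum_{z\in\Lambda}w(z)<\infty$ and $\mathcal D(G)\lesssim\mathcal E_P(g)$.
\item If $\kappa=0$, or if $\kappa>0$ and $q$ is light-tailed, then
\[
\tilde\pi_\kappa(g^2)\lesssim\sum_{z\in\Lambda}\br{k}^{-\kappa}w(z)G_z^2+\mathcal E_P(g).
\]
\item For each $i\in I$ there is a constant $C_i$ such that $G_i^2\leq C_i\mathcal E_P(g)$ whenever $\int_{B_o}g=0$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $i=(k,\ell)$ and $|i-j|\leq3$. If $x\in B_i$ and $y\in B_j$, then $|x-y|\leq7$ and $2^{\ell-4}<\pi(x)\wedge\pi(y)$. For given $x,y,\ell$ there are boundedly many such $k$ and $j$. Summing a geometric series and using (\ref{eq:gamma}), we obtain
\begin{equation}\label{eq:overlap}
\sum_{|i-j|\leq3}2^\ell\one_{B_i}(x)\one_{B_j}(y)\lesssim\gamma(x,y).
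\end{equation}

For the first part, fix $i,j$ and consider the pairs $z=(i,n,\bar n)\sim z'=(j,n',\bar n')$ in $\Lambda$. Each has $w(z)\lesssim2^\ell2^{-\Sigma n}2^{-\Sigma\bar n'}$, and each value of $(n,\bar n')$ arises from boundedly many pairs. By (\ref{eq:inB}) and (\ref{eq:dyadic}), the sum of $w(z)$ over these pairs is $\lesssim2^\ell\vol(B_i)\vol(B_j)$. Integrating (\ref{eq:overlap}) therefore gives $\sum_zw(z)<\infty$. The triangle inequality in $L^2(B_i\times B_j)$ gives
\[
\vol(B_i)\vol(B_j)(G_i-G_j)^2\leq\iint_{B_i\times B_j}[g(x)-g(y)]^2\dd x\,\dd y,
\]
and so (\ref{eq:overlap}) also gives $\mathcal D(G)\lesssim\mathcal E_P(g)$.

For the second part, given $(x,y)\in\E^2$, let $k,k'$ be the coordinatewise integer parts of $x,y$, and let $\ell$ be the integer with $2^\ell<\pi(x)\wedge\pi(y)\leq2^{\ell+1}$. Then $x\in A_{(k,\ell)}$, $y\in A_{(k',\ell)}$ and $\gamma(x,y)\leq2^{\ell+1}\Theta_{k'-k}$. Let $F$ be the set of pairs for which $v_{(k',\ell)}\leq v_{(k,\ell)}$. If $(x,y)\notin F$ then $(y,x)\in F$, and for such pairs we use
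\begin{equation}\label{eq:split}
g(x)^2\leq2g(y)^2+2[g(x)-g(y)]^2.
\end{equation}
Since $\gamma$ is symmetric,
\begin{align*}
\iint\gamma(x,y)\br{x}^{-\kappa}g(x)^2\dd x\,\dd y
&\leq\iint_F\gamma(x,y)\big[\br{x}^{-\kappa}+2\br{y}^{-\kappa}\big]g(x)^2\dd x\,\dd y+4\mathcal E_P(g)\\
&\lesssim\sum_{i=(k,\ell)}\br{k}^{-\kappa}2^\ell v_i\int_{A_i}g^2\ \sum_{k'}\br{k'-k}^\kappa\Theta_{k'-k}+\mathcal E_P(g).
\end{align*}
The sum over $k'$ is a finite constant. If $v_i>0$, then averaging (\ref{eq:split}) over $y\in B_i\supseteq A_i$ gives
\[
v_i\int_{A_i}g^2\leq2v_i^2G_i^2+2\iint_{B_i\times B_i}[g(x)-g(y)]^2\dd x\,\dd y.
\]
The double integrals contribute $\lesssim\mathcal E_P(g)$ in total, by (\ref{eq:overlap}). Finally, $\Omega\cap\Z^N\subseteq\Lambda$, so (\ref{eq:dyadic}) shows that $2^\ell v_i^2$ is at most the sum of $w(z)$ over the points $z=(i,n,\bar n)$ of $\Lambda$.

For the third part, let $\bar g_i$ be the mean of $g$ on $B_i$. Since $\gamma$ is bounded below on $B_i\times B_i$, we have $\int_{B_i}(g-\bar g_i)^2\leq C_i'\mathcal E_P(g)$. Say that $i,j\in I$ are linked if $\iint_{B_i\times B_j}\gamma>0$. In that case we integrate
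\[
(\bar g_i-\bar g_j)^2\leq3[\bar g_i-g(x)]^2+3[g(x)-g(y)]^2+3[g(y)-\bar g_j]^2
\]
against $1\wedge\gamma$ on $B_i\times B_j$, and obtain $(\bar g_i-\bar g_j)^2\leq C_{ij}\mathcal E_P(g)$.

As $\bar g_o=0$, it remains to check that the graph of links is connected. Let $S$ be the union of the $B_i$ over the component of $o$. The sets $B_j$, $j\in I$, cover $\E$ up to a null set, so $\gamma=0$ almost everywhere on $S\times S^\complement$. Ergodicity gives $\pi(S)=1$. Since $\gamma>0$ on $B_j\times B_j$, every $j\in I$ is then linked to that component.
\end{proof}

\subsection{Descent along definable curves}

The next lemma is the main step. Tameness supplies short paths along which $w$ increases by a large factor, and we then sum over paths in the manner of \citet{ds}.

\begin{lem}\label{lem:steep}
Let $\theta>0$ and $\kappa\geq0$. There are $R$ and $C$ such that, for every bounded $G:\Lambda\to\R$,
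\[
\sum_{z\in\Lambda:\,|z|\geq R,\ H(z)\geq\theta|z|}\br{k}^{-\kappa}w(z)G_z^2
\leq\frac14\sum_{z\in\Lambda}\br{k}^{-\kappa}w(z)G_z^2+C\mathcal D(G).
\]
\end{lem}

\begin{proof}
Choose an integer $L\geq1$ such that
\begin{equation}\label{eq:L}
2\cdot2^{2N-\theta L/4}(L+3)^\kappa(2L+5)^N\leq\tfrac14.
\end{equation}
Call $z\in\Omega^+$ trapped if $H(z)\geq\theta|z|$ and there is no sequence $z=z_0,z_1,\ldots,z_L$ in $\Omega^+$ with
\[
|z_j-z_{j-1}|\leq1\quad(1\leq j\leq L),\qquad H(z_L)\leq H(z)-\theta L/4.
\]
The set of trapped points is definable by (T1). Suppose it is unbounded. By (T3) it contains a definable curve $\zeta$ with $|\zeta(r)|=r$. The vector $e$ in (\ref{eq:tangent}) satisfies $H(e)\geq\theta$, because $H$ is linear. Hence eventually $|\zeta'|\leq2$ and $(H\circ\zeta)'\geq\theta/2$. For large $r$, the points $z_j:=\zeta(r-j/2)$ then show that $\zeta(r)$ is not trapped, a contradiction. So for some $R$ there are no trapped points of norm at least $R$.

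Let $z$ be as in the sum on the left, and take a sequence as above. Replace $z_1,\ldots,z_L$ by points of $\Lambda$ at distance less than $3/2$ from them. We obtain a path $z=z_0\sim z_1\sim\cdots\sim z_L$ in $\Lambda$ that stays within $L+2$ of $z$, and for which $w(z)\leq2^{2N-\theta L/4}w(z_L)$. Let $k_L$ consist of the first $d$ coordinates of $z_L$. Then
\[
\br{k}^{-\kappa}w(z)G_z^2\leq2\cdot2^{2N-\theta L/4}(L+3)^\kappa\br{k_L}^{-\kappa}w(z_L)G_{z_L}^2
+2L\,2^{N(L+2)}\sum_{j=1}^Lw(z_j)(G_{z_j}-G_{z_{j-1}})^2.
\]
A given lattice point lies on the paths of at most $(2L+5)^N$ starting points. Summing over $z$ and using (\ref{eq:L}) completes the proof.
\end{proof}

The converse adapts the classical deduction of exponential integrability from a Poincar\'e inequality \citep{gm}. Some care is needed because conditioning on acceptance can make long steps likely. Tameness is not used here.

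\begin{lem}\label{lem:necessary}
Let $q$ be light-tailed, $\beta\in(0,1]$ and $\kappa=2(1-\beta)$. If $({\rm P}_\kappa)$ holds, then $\tilde\pi(\exp(\theta|x|^\beta))<\infty$ for some $\theta>0$.
\end{lem}

\begin{proof}
Let $Q_k:=k+[0,1)^d$ and $V_k(t):=\vol(Q_k\cap\{\pi>t\})$. By (\ref{eq:gamma}) and the Cauchy--Schwarz inequality,
\[
\iint_{Q_k\times Q_{k'}}\gamma\leq\Theta_{k'-k}\int_0^\infty V_k(t)V_{k'}(t)\dd t
\lesssim\Theta_{k'-k}\,[\tilde\pi(Q_k)\tilde\pi(Q_{k'})]^{1/2}.
\]
For $K>0$, let $g$ equal $g_k:=\exp\{\theta(\br{k}^\beta\wedge K)\}$ on $Q_k$. Since $a^\beta-b^\beta\leq a^{\beta-1}(a-b)$ for $a\geq b>0$,
\[
(g_k-g_{k'})^2\leq\theta^2|k-k'|^2e^{\theta|k-k'|}\br{k}^{-\kappa/2}\br{k'}^{-\kappa/2}g_kg_{k'}.
\]
Write $\|\cdot\|$ for the norm of $L^2(\tilde\pi_\kappa)$. The last two displays and the Cauchy--Schwarz inequality give $\mathcal E_P(g)\lesssim\theta^2\|g\|^2$, uniformly in $K$ and in small $\theta$. By $({\rm P}_\kappa)$ we can fix $\theta>0$ so that $\|g-\tilde\pi_\kappa(g)\|\leq\|g\|/4$ for all $K$.

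Let $S$ be a bounded set with $\tilde\pi_\kappa(S^\complement)\leq1/16$. Then $\tilde\pi_\kappa(g)\leq\sup_Sg+\|g\|/4$, and so $\|g\|\leq2\sup_Sg$. Letting $K\to\infty$ shows that $\br{x}^{-\kappa}\exp(2\theta|x|^\beta)$ is $\tilde\pi$-integrable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
Suppose that $\tilde\pi$ has an exponential moment. By Lemma~\ref{lem:coercive} there is $\theta>0$ such that $H(z)\geq\theta|z|$ for all but finitely many $z\in\Lambda$. Let $g$ be bounded, and subtract a constant so that $\int_{B_o}g=0$. The sum $\sum_zw(z)G_z^2$ is finite, so Lemma~\ref{lem:steep} with $\kappa=0$ gives, for a sufficiently large $R$,
\[
\sum_{z\in\Lambda}w(z)G_z^2\lesssim\sum_{z\in\Lambda:\,|z|<R}w(z)G_z^2+\mathcal D(G).
\]
The three parts of Lemma~\ref{lem:compare} now give $\var_{\tilde\pi}(g)\leq\tilde\pi(g^2)\lesssim\mathcal E_P(g)$, which is $({\rm P}_0)$. The criterion for $\var(f,P)<\infty$ follows from Corollary~1 of \citet{dl}, recalled in the introduction. The converse is Lemma~\ref{lem:necessary} with $\beta=1$.
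\end{proof}

\section{General tails}

\subsection{The critical weight}

Without an exponential moment, the jump chain itself can be slow to return from the tails. We measure this effect by asking for which $\kappa\geq0$ there is a constant $C$ such that
\begin{equation}\label{eq:weighted}
\var(f,P)\leq C\,\pi\big(\br{x}^\kappa f^2/\varrho\big),\qquad f\in L_0^2(\E,\pi).
\end{equation}
Define
\[
\beta^*:=\sup\{\beta\in[0,1]:\tilde\pi(\exp(|x|^\beta))<\infty\},\qquad\kappa^*:=2(1-\beta^*).
\]

\begin{thm}\label{thm:gen}
Assume that $\pi$ is tame, $q$ satisfies {\rm(Q)} and is light-tailed, and $X$ is ergodic. Then (\ref{eq:weighted}) holds for every $\kappa>\kappa^*$, and fails for every $\kappa\in[0,\kappa^*)$. In particular, it holds for every $\kappa>2$, whatever the tails of $\pi$.
\end{thm}

\begin{rem}
Unlike Theorem~\ref{thm:exp}, this result does not describe the class of functions with finite asymptotic variance exactly. It places that class between two weighted $L^2$ spaces, and we do not decide the case $\kappa=\kappa^*$ in general. It does yield one exact statement: all functions of polynomial growth are square-integrable and have finite asymptotic variance if and only if $\pi(\br{x}^j/\varrho)<\infty$ for every $j$.
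\end{rem}

The paths we now need are long, and paths from different points could all crowd onto one curve. We therefore move whole regions while controlling their volume. The regions will be images of a cube under polynomial maps, so that they too are described by finitely many parameters.

\subsection{Covering by polynomial images}

We write $J_\phi$ for the absolute value of the Jacobian determinant of a map $\phi$. The fibres of $\phi$ on $\{J_\phi>0\}$ are discrete, so by (T1) their cardinality is bounded as $\phi$ ranges over a definable family. For such a family, the area formula gives
\begin{equation}\label{eq:area}
\int F(\phi(u))J_\phi(u)\dd u\lesssim\int_{{\rm im}\,\phi}F(y)\dd y,\qquad F\geq0.
\end{equation}
The use of Taylor polynomials of smooth charts in the next lemma follows \citet{yomdin} and \citet{pw}.

\begin{lem}\label{lem:cover}
Fix an integer $M\geq2$ and a definable family of subsets of $(0,1)^N$. There are $C,\eta_0>0$ such that, for every member $A$ and every $\eta\in(0,\eta_0)$, there is a set $\mathcal F$ of at most $C\eta^{-N(N+1)}$ polynomial maps $\phi:[0,1]^N\to\R^N$ of degree at most $M$ with the following properties.
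\begin{enumerate}
\item The image of each $\phi$ lies within distance $\eta^M$ of $A$.
\item Each $\phi$ satisfies $\max J_\phi\leq8\min J_\phi$ and $\min J_\phi\geq C^{-1}\eta^{M+N(N+1)}$.
\item For every Borel set $S\subseteq A$,
\[
\vol(S)\leq C\eta^M+2\sum_{\phi\in\mathcal F}\int\one\{\dist(\phi(u),S)\leq\eta^M\}J_\phi(u)\dd u.
\]
\end{enumerate}
\end{lem}

\begin{proof}
Sets of volume zero may be ignored. Let $\sigma:=1/\lceil\eta^{-N-1}\rceil$, and let $\psi$ be one of the $C^{M+1}$ charts of $A$ given by (T5). On any cube of side $\eta$ in $(0,1)^N$, the function $\det D\psi$ is within $O(\eta^M)$ of a polynomial of degree less than $M$. All norms on such polynomials are equivalent, so (\ref{eq:area}) gives
\begin{equation}\label{eq:supJ}
\sup J_\psi\lesssim\eta^{-N}\int J_\psi+\eta^M\lesssim\eta^{-N}\vol(A)+\eta^M.
\end{equation}

For $t>0$, let $E_t:=\{u\in(0,1)^N:t\leq J_\psi(u)<2t\}$. We claim that the set of $u\in E_t$ with $u+[-\sigma,\sigma]^N\not\subseteq E_t$ has volume $\lesssim\sigma$. To see this, erode $E_t$ by $[-\sigma,\sigma]$ in one coordinate direction at a time. At each stage the set belongs to a definable family, so its sections have boundedly many components, and each component loses length at most $2\sigma$.

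Call $u$ good if $u+[-\sigma,\sigma]^N\subseteq E_t$ for some $t\geq\eta^M$, and bad otherwise. Summing the claim over dyadic values of $t$ and using (\ref{eq:supJ}), we get
\[
\int_{\rm bad}J_\psi\lesssim\eta^M+\sigma\sup J_\psi\lesssim\eta\vol(A)+\eta^M.
\]
Let $A'\subseteq A$ be the union, over the charts, of the images of the bad points. Then $\vol(A')\lesssim\eta\vol(A)+\eta^M$. Moreover, $A'$ belongs to a definable family that has $\eta$ and $\sigma$ among its parameters. The set $A\setminus A'$ is covered by $\lesssim\sigma^{-N}$ sets $\psi(Q)$, where $Q$ is a closed grid cube of side $\sigma$ containing a good point. Each such $Q$ lies in some $E_t$ with $t\geq\eta^M$.

Repeat the construction with $A'$ in place of $A$, for $M$ rounds in all. The part of $A$ left uncovered has volume $\lesssim\eta^M$. On each selected cube $Q$, replace $\psi$ by a Taylor polynomial of degree $M$. The error in $C^1$ norm is $\lesssim\sigma^M\leq\eta^{2M}$. For small $\eta$, this moves points by at most $\eta^M$ and changes the Jacobian by a factor of at most $2$. Composing with the affine map from $[0,1]^N$ onto $Q$ gives the maps $\phi$, and the first two properties follow. The third follows from $\vol(S\cap\psi(Q))\leq\int_Q\one_S(\psi)J_\psi$.
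\end{proof}

\subsection{Moving boxes}

Throughout this subsection we fix $\beta\in[0,1)$ with $\tilde\pi(\exp(|x|^\beta))<\infty$, and $\kappa>2(1-\beta)$. We choose $\epsilon>0$ such that
\begin{equation}\label{eq:eps}
(N+4)\epsilon<1\wedge[\kappa-2(1-\beta)],\qquad\text{and }\epsilon<\beta\text{ if }\beta>0,
\end{equation}
and then an integer $M\geq N(N+1)^2/\epsilon$.

A \emph{box} is a polynomial map $\phi:[0,1]^N\to\Omega^+$ of degree at most $M$ with $\min J_\phi>0$. Boxes form a definable subset of a finite-dimensional space, which we equip with the norm $\max_u|\phi(u)|$. We set
\[
\mu(\phi):=\min_uw(\phi(u))J_\phi(u),\qquad
\mu_\kappa(\phi):=\min_u\br{\phi(u)}^{-\kappa}w(\phi(u))J_\phi(u).
\]
With $r:=|\phi(0)|>0$, we call $\phi$ \emph{regular} if its image has diameter at most $r^{1-\beta}$, the oscillation of $H\circ\phi$ is at most $3N$, and $\min J_\phi\geq r^{-N-2}$. We also define
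\begin{align*}
D(\phi)&:=\{y\in\Omega^+:|y-\phi(0)|\leq r^{1-\beta+\epsilon},\ |H(y)-H(\phi(0))|\leq r^\epsilon\},\\
\mathcal B(\phi)&:=\{\text{boxes }\phi':{\rm im}\,\phi'\subseteq D(\phi),\ \mu(\phi')\geq\mu(\phi)\}.
\end{align*}

\begin{lem}\label{lem:move}
Every regular box $\phi$ with $r=|\phi(0)|$ sufficiently large can be joined, by a path in $\mathcal B(\phi)$ of length $\lesssim r^{1-\beta+\epsilon}$, to a box $\phi'$ with $\mu_\kappa(\phi')\geq r^{1-\kappa}\mu(\phi)$.
\end{lem}

\begin{proof}
The sets $\mathcal B(\phi)$ form a definable family. Each has diameter at most $2r^{1-\beta+\epsilon}$, and contains $\phi$ when $\phi$ is regular and $r$ is large. By (T4) it suffices to find $\phi'$ in the connected component of $\phi$, and the regular boxes for which this is impossible form a definable set. If $r$ is unbounded on that set, then by (T3) it contains a definable curve $(\phi_r)$ with $|\phi_r(0)|=r$.

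The following properties hold for all large $r$. The curve is continuous by (T2), and $r\mapsto\phi_r(0)$ has speed at most $2$ by (\ref{eq:tangent}). The function $h(r):=H(\phi_r(0))$ increases to infinity, by Lemma~\ref{lem:coercive} and (T2). The first part of Lemma~\ref{lem:compare} implies that $\int_{\Omega^+}w<\infty$, so (\ref{eq:area}) gives
\[
0<\mu(\phi_r)\lesssim\int_{\Omega^+\cap\{H\geq h(r)-3N\}}w\longrightarrow0.
\]
By (T2), $\mu(\phi_r)$ is therefore decreasing.

Let $r'$ be the smallest number in $[r^{1/4},r]$ such that
\[
r-r'\leq\tfrac14r^{1-\beta+\epsilon},\qquad h(r)-h(r')\leq\tfrac12r^\epsilon.
\]
For large $r$, regularity and the properties just listed show that $\phi_t\in\mathcal B(\phi_r)$ for all $t\in[r',r]$. Also, $\mu_\kappa(\phi_{r'})\geq(1+2r')^{-\kappa}\mu(\phi_{r'})$. We obtain a contradiction by showing that $\phi':=\phi_{r'}$ has the required property.

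Suppose first that $r'=r^{1/4}$. By (\ref{eq:eps}), this can happen for large $r$ only if $\beta=0$, in which case $\kappa>2$. Then
\[
\mu_\kappa(\phi_{r'})\geq(1+2r^{1/4})^{-\kappa}\mu(\phi_r)\geq r^{1-\kappa}\mu(\phi_r).
\]

Otherwise, one of the two constraints defining $r'$ is an equality, and we claim that $h(r)-h(r')\gtrsim r^\epsilon$. This is immediate for the second constraint. Equality in the first requires $\beta>0$. In that case the definable function $h'(t)t^{1-\beta}$ has a limit, which lies in $(0,\infty]$ by Lemma~\ref{lem:coercive} and l'H\^opital's rule. Integrating over $[r',r]$ proves the claim.

Regularity gives $J_{\phi_{r'}}\geq r^{-N-2}$, while $J_{\phi_r}\lesssim r^N$ because $\phi_r$ has bounded degree and its image has diameter at most $r$. Thus
\[
\mu(\phi_{r'})/\mu(\phi_r)\gtrsim r^{-2N-2}\,2^{h(r)-h(r')}.
\]
This grows faster than any power of $r$, so again $\mu_\kappa(\phi_{r'})\geq r^{1-\kappa}\mu(\phi_r)$ for large $r$.
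\end{proof}

\begin{lem}\label{lem:flat}
There are $R_0$ and $C$ such that, for every bounded $G:\Lambda\to\R$,
\[
\sum_{z\in\Lambda:\,|z|\geq R_0}\br{z}^{-\kappa}w(z)G_z^2
\leq\frac14\sum_{z\in\Lambda}\br{z}^{-\kappa}w(z)G_z^2+C\mathcal D(G).
\]
\end{lem}

\begin{proof}
Denote the sum on the right by $W$. We first extend $G$ to $\Omega^+$. Let $\chi\geq0$ be a smooth function equal to $1$ on $\{|y|\leq3/2\}$ and supported in $\{|y|<2\}$, and set
\[
\hat G(y):=\frac{\sum_{z\in\Lambda}\chi(y-z)G_z}{\sum_{z\in\Lambda}\chi(y-z)},\qquad y\in\Omega^+.
\]
The denominator is at least $1$, and any two lattice points contributing at $y$ are neighbours. Hence
\begin{equation}\label{eq:interp}
\int_{\Omega^+}|\nabla\hat G|^2w\lesssim\mathcal D(G),\qquad\int_{\Omega^+}\br{y}^{-\kappa}\hat G^2w\lesssim W.
\end{equation}
Moreover, for $z\in\Lambda$ and $y\in\Omega^+$ with $|y-z|<2$,
\begin{equation}\label{eq:pointwise}
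G_z^2\leq2\hat G(y)^2+2\sum_{z'\sim z}(G_z-G_{z'})^2.
\end{equation}

We next cover a shell by regular boxes. Let $R$ be large and $\lambda:=R^{1-\beta}/4$. Tile $\R^N$ by cubes of side $\lambda$. For each tile $T$ meeting $\{R-1\leq|y|\leq2R+1\}$ and each $h\in\Z$, consider the open $\frac12$-neighbourhood of
\[
\Omega\cap T\cap\{h\leq H<h+1\}.
\]
These sets belong to one definable family, and each lies in an open cube of side $2\lambda$. We map that cube onto $(0,1)^N$, apply Lemma~\ref{lem:cover} with $\eta^M=R^{-N-1}$, and map back. By the choice of $M$, this gives a set $\mathcal F(T,h)$ of $\lesssim R^\epsilon$ polynomial maps.

For large $R$, the images of these maps lie within distance $1/4$ of the neighbourhood. They therefore lie in $\Omega^+\cap\{R/2\leq|y|\leq3R\}$ and have diameter at most $2\lambda\leq(R/2)^{1-\beta}$, and $H$ oscillates by at most $3N$ on them. The Jacobians are $\gtrsim R^{-N-1-\epsilon}$. So the maps are regular boxes. Let $\mathcal F_R$ be the union of the sets $\mathcal F(T,h)$.

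Let $z\in\Lambda$ with $R\leq|z|<2R$, and choose $z^\circ\in\Omega$ with $|z^\circ-z|<1$. The cube $S:=\{|y-z^\circ|<1/2\}$ has volume $1$ and lies in one of the neighbourhoods above. After rescaling, the error term in the third part of Lemma~\ref{lem:cover} is $\lesssim1/R$. Hence
\[
\sum_{\phi\in\mathcal F_R}\int\one\{|\phi(u)-z|<2\}J_\phi(u)\dd u\geq\frac14.
\]
When $|\phi(u)-z|<2$, the second part of that lemma and regularity give $w(z)J_\phi(u)\lesssim\mu(\phi)$. Write $\|\cdot\|$ for the norm of $L^2([0,1]^N)$. Combining these facts with (\ref{eq:pointwise}) and summing over $z$, we obtain
\begin{equation}\label{eq:shell}
\sum_{z\in\Lambda:\,R\leq|z|<2R}w(z)G_z^2\lesssim\mathcal D(G)+\sum_{\phi\in\mathcal F_R}\mu(\phi)\|\hat G\circ\phi\|^2.
\end{equation}

Now we move the boxes. Given $\phi\in\mathcal F_R$, let $(\phi_\tau)_{0\leq\tau\leq L}$ be the path from $\phi$ to $\phi'$ provided by Lemma~\ref{lem:move}, parametrized by length. Since $\phi_\tau\in\mathcal B(\phi)$, the Cauchy--Schwarz inequality and (\ref{eq:area}) give
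\[
\mu(\phi)\|\hat G\circ\phi-\hat G\circ\phi'\|^2
\lesssim L\int_0^L\mu(\phi_\tau)\big\|\,|\nabla\hat G|\circ\phi_\tau\big\|^2\dd\tau
\lesssim R^{2(1-\beta+\epsilon)}\int_{D(\phi)}|\nabla\hat G|^2w.
\]
At the end of the path, (\ref{eq:area}) gives
\[
\mu(\phi)\|\hat G\circ\phi'\|^2\lesssim R^{\kappa-1}\mu_\kappa(\phi')\|\hat G\circ\phi'\|^2
\lesssim R^{\kappa-1}\int_{D(\phi)}\br{y}^{-\kappa}\hat G^2w.
\]

If a given point lies in $D(\phi)$ for some $\phi\in\mathcal F(T,h)$, there are $\lesssim R^{N\epsilon}$ possibilities for $T$ and $\lesssim R^\epsilon$ for $h$. Each point therefore lies in $\lesssim R^{(N+2)\epsilon}$ of the sets $D(\phi)$. By (\ref{eq:interp}) and (\ref{eq:shell}),
\[
\sum_{z\in\Lambda:\,R\leq|z|<2R}\br{z}^{-\kappa}w(z)G_z^2
\lesssim R^{(N+2)\epsilon-1}\,W+R^{2(1-\beta)+(N+4)\epsilon-\kappa}\,\mathcal D(G).
\]
Both exponents are negative by (\ref{eq:eps}). The result follows on summing over $R=2^jR_0$, $j\geq0$, with $R_0$ large.
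\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
Let $\kappa>\kappa^*$. We can choose $\beta\in[0,1)$ with $\tilde\pi(\exp(|x|^\beta))<\infty$ and $\kappa>2(1-\beta)$, so Lemma~\ref{lem:flat} applies. By Lemma~\ref{lem:coercive}, every $z\in\Lambda$ of sufficiently large norm satisfies either $H(z)\geq|z|/2$ or $\br{k}^{-\kappa}\leq2\br{z}^{-\kappa}$. We use Lemma~\ref{lem:steep} for points of the first kind and Lemma~\ref{lem:flat} for those of the second. Since $\br{z}^{-\kappa}\leq\br{k}^{-\kappa}$, there are $R$ and $C$ such that
\[
\sum_{z\in\Lambda:\,|z|\geq R}\br{k}^{-\kappa}w(z)G_z^2\leq\frac34\sum_{z\in\Lambda}\br{k}^{-\kappa}w(z)G_z^2+C\mathcal D(G).
\]
Lemma~\ref{lem:compare} now gives $({\rm P}_\kappa)$, as in the proof of Theorem~\ref{thm:exp}. For $f\in L_0^2(\E,\pi)$, the value of $\pi(f\cdot g)$ is unchanged when a constant is subtracted from $g$. The Cauchy--Schwarz inequality therefore gives
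\[
\pi(f\cdot g)^2\leq\pi(\br{x}^\kappa f^2/\varrho)\,\var_{\tilde\pi_\kappa}(g)\lesssim\pi(\br{x}^\kappa f^2/\varrho)\,\mathcal E_P(g),
\]
and (\ref{eq:weighted}) follows from (\ref{eq:variational}).

Conversely, suppose that (\ref{eq:weighted}) holds for some $\kappa\in[0,2)$. Given a bounded $g$, let $f:=\br{x}^{-\kappa}\varrho\cdot[g-\tilde\pi_\kappa(g)]$. Then $f\in L_0^2(\E,\pi)$ and
\[
\pi(f^2)\leq\pi(\br{x}^\kappa f^2/\varrho)=\pi(f\cdot g)=\pi(\br{x}^{-\kappa}\varrho)\,\var_{\tilde\pi_\kappa}(g).
\]
By (\ref{eq:variational}) and (\ref{eq:weighted}), we have $\pi(f\cdot g)^2\lesssim\pi(f\cdot g)\mathcal E_P(g)$, which gives $({\rm P}_\kappa)$. Lemma~\ref{lem:necessary} then shows that $\beta^*\geq1-\kappa/2$, that is, $\kappa\geq\kappa^*$.
\end{proof}

\section{Pseudo-marginal random walks}

A pseudo-marginal chain \citep{ar} targets a density $\bar\pi$ on $\R^d$ using only non-negative unbiased estimates of its values. Let $s(x)$ be the second moment of the ratio of the estimate at $x$ to $\bar\pi(x)$. \citet[Theorem~3]{dl} proved that all square-integrable functions of $x$ have finite asymptotic variance when $s$ is bounded and the marginal chain is variance bounding. See also \citet{av}, and \citet{sherlock} for explicit bounds. For tame estimators and random walk proposals, we obtain criteria that require neither assumption.

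Suppose that the estimate is computed from a fixed number $m\geq0$ of independent uniform random variables $\xi\in[0,1]^m$. After normalization we denote it by $\pi(x,\xi)$, so that $\bar\pi(x)=\int\pi(x,\xi)\dd\xi$. If $\bar q$ is the proposal density for $x$, the pseudo-marginal chain is the Metropolis--Hastings chain on $\R^{d+m}$ with target $\pi$ and proposal density
\[
q(x,\xi;x',\xi'):=\bar q(x,x')\one\{\xi'\in[0,1]^m\}.
\]
The case $m=0$, in which $s=1$, is the ordinary algorithm. Importance samplers, particle filters and simulators give a tame $\pi$ when they use a bounded number of the operations listed in Section~\ref{sec:tame}. We do not need $\bar\pi$ itself to be tame.

\begin{thm}\label{thm:pm}
Assume that $(x,\xi)\mapsto\pi(x,\xi)$ is tame, $\bar q$ satisfies {\rm(Q)} on all of $\R^d$, and the pseudo-marginal chain is ergodic.
\begin{enumerate}
\item If $\bar\pi$ has an exponential moment and $f\in L_0^2(\E,\pi)$, then $\var(f,P)<\infty$ if and only if $\pi(f^2/\varrho)<\infty$.
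\item Suppose that $\bar q$ is light-tailed and that $s(x)\bar\pi(x)\lesssim\br{x}^{-p}$ wherever $\bar\pi(x)>0$. If $f$ is a function of $x$ with $|f(x)|\lesssim\br{x}^j$ and $0\leq j<(p-d-2)/2$, then $\var(f-\pi(f),P)<\infty$.
\end{enumerate}
\end{thm}

\begin{proof}
The proposal $q$ satisfies (Q) on $\E\subseteq\R^d\times[0,1]^m$, with envelope $\Theta(x)\one\{|\xi|\leq1\}$, and it is light-tailed if $\bar q$ is. The first part is therefore a case of Theorem~\ref{thm:exp}.

For the second part, tile $\R^d$ by cubes $Q$ of side $\delta\wedge1$. Let $S:=Q\times[0,1]^m$, $M_1:=\int_S\pi$ and $M_2:=\int_S\pi^2$, and suppose that $M_1>0$. Then
\[
M_2/M_1=\int_Qs\bar\pi^2\Big/\int_Q\bar\pi\lesssim\sup_{x\in Q}\br{x}^{-p}.
\]
For $y\in S\cap\E$ we use Jensen's inequality, as in Lemma~1 of \citet{dl}, to obtain
\[
\varrho(y)\geq c\int_S\Big[1\wedge\frac{\pi(y')}{\pi(y)}\Big]\dd y'
\geq c\int_S\frac{\pi(y')}{\pi(y)+\pi(y')}\dd y'
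\geq\frac{cM_1}{\pi(y)+M_2/M_1}.
\]
It follows that $\pi(\one_S/\varrho)\leq2M_2/(cM_1)$. Since $s\geq1$, the function $f$ is square-integrable, and $\bar f:=f-\pi(f)$ obeys the same growth bound. Summing over the cubes,
\[
\pi(\br{x}^\kappa\bar f^2/\varrho)\lesssim\sum_{k\in\Z^d}\br{k}^{\kappa+2j-p}.
\]
This is finite for some $\kappa>2$. As $\br{(x,\xi)}\leq2\br{x}$ on $\E$, Theorem~\ref{thm:gen} applies.
\end{proof}

\begin{rem}
We have $s(x)\bar\pi(x)\leq\sup_\xi\pi(x,\xi)$. If the likelihood or its estimator is bounded, the hypothesis on $s\bar\pi$ therefore holds whenever the prior density is $\lesssim\br{x}^{-p}$. With a Gaussian or Laplace prior and Gaussian increments, every function of polynomial growth satisfies a CLT. This applies to neural network classifiers. It also applies to approximate Bayesian computation with a tame simulator and a tame acceptance region. There $1/s(x)$ is the probability that a simulation is accepted, so $s$ is typically unbounded and the chain is typically not variance bounding \citep{ll}.
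\end{rem}

\begin{rem}
The threshold $(p-d-2)/2$ cannot be raised. Take $m=0$, Gaussian increments, $\pi\propto\br{x}^{-p}$ and $f:=\br{x}^j\one\{|x|>1\}$ with $0\leq j<(p-d)/2$. For large $R$, the function $g:=1\wedge(|x|/R-1)_+$ satisfies $\pi([f-\pi(f)]\cdot g)\gtrsim R^{j+d-p}$ and $\mathcal E_P(g)\lesssim R^{d-p-2}$. By (\ref{eq:variational}), the asymptotic variance is infinite when $j>(p-d-2)/2$. Thus, among tame densities lying below a multiple of $\br{x}^{-p}$, none has a lower threshold than $\br{x}^{-p}$ itself.
\end{rem}

\end{document}
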